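\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\iT}{\int_{\mathbb T}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}

\title{First-Order Information Loss of the Periodogram for Fractional Brownian Motion with a Small Hurst Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ equidistant increments of a fractional Brownian motion are observed. The quasi-Whittle estimator of the Hurst parameter $H$ uses only their untapered periodogram, and for fixed $H$ this costs nothing to first order. We study the Fisher information about $H$, at zero drift and fixed increment variance, when $H\to0$ and $nH\to\infty$. The periodogram, known at all frequencies, asymptotically retains all the information if $\sqrt nH\to\infty$, and also if $\sqrt nH\to0$. It loses a positive fraction if $\sqrt nH$ has a finite positive limit. When $\sqrt nH\to0$, the fraction retained by its values at the Fourier frequencies tends to exactly one half. Hence no estimator based on this periodogram attains the information bound uniformly near $H=0$. We also prove a positive loss for the volatility of a Brownian motion observed in Gaussian white noise of fixed variance.
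\end{abstract}

\section{Introduction}
Let $B^H$ be a fractional Brownian motion (fBm) with Hurst parameter $H$, and suppose that
\begin{equation}\label{model}
X_t=X_0+\mu t+\sigma B^H_t,\qquad H\in(0,1),\ \ \sigma>0,\ \ \mu\in\mathbb R,
\end{equation}
is observed at the times $0,1/n,\dots,1$. This process is a model for log-volatility \cite{GJR}, and estimates of $H$ well below $0.1$ have been reported \cite{FTW}. With a few thousand observations, such values are comparable with $n^{-1/2}$. Our aim is to find out whether inference from the periodogram can remain efficient when $H$ is this small.

For fixed $H$ and $\mu=0$, the efficiency bound is given in \cite{BF}, and a Whittle estimator attains it \cite{FT}. Takabatake \cite{T} proved that a constant drift does not change the limit law of the quasi-Whittle likelihood estimator (QWLE). In these results $H$ stays away from zero. The QWLE is a function of the periodogram of the increments, and its fast implementation in \cite{T} uses the Fourier frequencies only.

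The closest earlier work we know of is that of Dahlhaus \cite{D}. For spectra whose peaks sharpen with $n$, he showed that the untapered Whittle estimator is not optimal and that tapering repairs it. Sykulski et al.\ \cite{Sy} remove the bias of the Whittle score, and Subba Rao and Yang \cite{SY} identify the boundary terms that separate the Whittle and Gaussian likelihoods. These results concern particular criteria. They do not decide whether some other function of the untapered periodogram could be efficient.

We decide this for \eqref{model} when $H\to0$ and $nH\to\infty$. At zero drift and fixed increment variance, the fraction of the Fisher information about $H$ that is asymptotically retained is as follows.
\begin{center}
\begin{tabular}{l|ccc}
 & $\sqrt nH\to0$ & $\sqrt nH\to\gamma\in(0,\infty)$ & $\sqrt nH\to\infty$\\ \hline
all frequencies & $1$ & less than $1$ & $1$\\
Fourier frequencies & $1/2$ & less than $1$ & $1$
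\end{tabular}
\end{center}
There are two consequences. (1) The efficiency of the QWLE cannot be made uniform near $H=0$ by any reweighting, bias correction or nonlinear processing of the periodogram. (2) For $n^{-1}\ll H\ll n^{-1/2}$, the restriction to Fourier frequencies discards half of the information.

The reason is that, for small $H$, the sampled path is close to white noise, so its two end points act as impulses in the sequence of increments. The information about $H$ lies at frequencies of order $H$. There the impulses contribute a term of order $1$ to the Fourier transform, and the rest of the data a term of order $\sqrt nH$. Weak impulses can be subtracted. Strong impulses act as a reference signal, from which the full periodogram recovers the phases. In between, the roots of the data polynomial can be reflected in the unit circle without changing the periodogram, and these reflections change the score at first order. Reference signals and root reflections are familiar in phase retrieval, see \cite{HES} and \cite{Ed}. To control many reflections together, we adapt an argument of Chatterjee \cite{C} for spin systems.

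Section~\ref{s:pre} contains preliminary results and notation, and Section~\ref{s:main} states the main results. Section~\ref{s:proof} derives them from three lemmas, which are proven in Sections~\ref{s:score}--\ref{s:crit}.

\section{Preliminary Results}\label{s:pre}
Throughout, $H=H_n\to0$ and $m:=nH\to\infty$, and $n$ is large. We write $\iT f:=(2\pi)^{-1}\int_{-\pi}^\pi f(\lambda)\,d\lambda$ and $\rho(\lambda):=|\lambda|+H$.

\subsection{Fractional Brownian Motion}
Put $\nu:=\sigma n^{-H}/\sqrt2$ and $y_t:=\nu^{-1}(X_{(t+1)/n}-X_{t/n})$ for $0\le t<n$. We take $\mu=0$ and hold $\nu$ fixed when differentiating in $H$. Then $y\sim\mathcal N(0,\Sigma)$ with $\Sigma_{st}=\iT e^{i(s-t)\lambda}g$, where
\[
g(\lambda)=|1-e^{i\lambda}|^2v(\lambda),\qquad v(\lambda)=a_H\sum_{j\in\mathbb Z}|\lambda+2\pi j|^{-1-2H},\qquad a_H=2\Gamma(2H+1)\sin(\pi H),
\]
see \cite[Section 2.1]{T}. Set $\ell:=H\partial_H\log v$ and
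\[
v_*(x):=1+\frac{2\pi}{|x|},\qquad g_*(x):=x^2v_*(x),\qquad \ell_*(x):=\frac{2\pi}{|x|+2\pi}.
\]
Note that $(4\pi)^{-1}\int_{\mathbb R}\ell_*^2=1$.

\begin{lemma}\label{l:spec}
With $\alpha:=1+2H\in[1,2]$, we have, uniformly in $0<|x|\le\pi/H$,
\[
v(Hx)\asymp1+|x|^{-\alpha},\qquad |\ell(Hx)|\le C\,\frac{1+|\log|x||}{1+|x|}.
\]
In particular $g\le C\rho^2$. Moreover, $v(Hx)\to v_*(x)$ and $\ell(Hx)\to\ell_*(x)$ locally uniformly in $x\ne0$, and $v(\lambda)\to1$ for fixed $0<|\lambda|\le\pi$.
\end{lemma}
\begin{proof}
Write $v=a_H|\lambda|^{-\alpha}+b_H$. The sum over $j\neq0$ differs from $2(2\pi)^{-\alpha}\zeta(\alpha)$ by a term that is bounded together with its $H$-derivative. The functions $a_H/H$ and $H\zeta(1+2H)$ are smooth at $0$, with values $2\pi$ and $1/2$. Hence $b_H=1+O(H)$ and $H\partial_Hb_H=O(H)$. At $\lambda=Hx$, the first term of $v$ equals $(2\pi+o(1))|x|^{-\alpha}$, and $H\partial_H$ of its logarithm equals $1+o(1)-2H\log|x|$. The claims follow, since $H\le C/(1+|x|)$.
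\end{proof}

We next separate the two end points. Let $u:=v$ on $\{|\lambda|>H\}$ and $u:=\frac12\inf v$ elsewhere. Then $u\asymp1$ and $u\to1$ in $L^2$. We may assume that
\[
y_t=U_{t+1}-U_t+Z_t,
\]
where $U$ and $Z$ are independent centered stationary Gaussian sequences with spectral densities $u$ and $|1-e^{i\lambda}|^2(v-u)\le CH^2$. Put $\xi:=-U_0$ and $\xi':=U_n$. With $e_t$ the unit vectors, define $d\in\mathbb R^n$ by
\begin{equation}\label{dec}
y=\xi e_0+\xi'e_{n-1}+d,\quad\text{so that}\quad
\sum_td_tz^t=(z^{-1}-1)\sum_{t=1}^{n-1}U_tz^t+\sum_{t=0}^{n-1}Z_tz^t.
\end{equation}
The Gaussian vector $(\xi,\xi',y)$ is nondegenerate, and the covariance matrix of $(\xi,\xi')$ tends to the identity.

\subsection{Notation}
Vectors are extended by zero to sequences on $\mathbb Z$, and $\hat a(\lambda):=\sum_ta_te^{it\lambda}$. By \eqref{dec}, for deterministic $a\in\ell^2(\mathbb Z)$,
\begin{equation}\label{dbound}
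E\Big|\sum_ta_td_t\Big|^2\le C\iT|\hat a|^2\rho^2,\qquad E|\hat d(\lambda)|^2\le Cn\rho(\lambda)^2.
\end{equation}
Write $\|a\|_\Sigma^2:=a^*\Sigma^{-1}a$. If $a\in\mathbb C^n$ is the restriction of $b\in\ell^2(\mathbb Z)$ to $\{0,\dots,n-1\}$, duality and the Cauchy--Schwarz inequality give
\begin{equation}\label{ext}
\|a\|_\Sigma^2\le\iT|\hat b|^2/g.
\end{equation}

A \emph{filter} is an even real function $\varphi\in C_c^\infty(\mathbb R)$. We put $\varphi_t:=\varphi(Ht)$, $\Phi(\lambda):=\sum_t\varphi_te^{it\lambda}$ and $\Phi_*(x):=\int\varphi(t)e^{itx}dt$. For a filter $\psi$, we define $\Psi$ and $\Psi_*$ in the same way. Poisson summation gives, for every $r$,
\begin{equation}\label{poisson}
H\Phi(Hx)\to\Phi_*(x)\ \text{ locally uniformly},\qquad |H\Phi(Hx)|\le C_r(1+|x|)^{-r}\ \ (|x|\le\pi/H).
\end{equation}
The transforms $\Phi_*$ are dense among the even real Schwartz functions.

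We use three standard facts about a centered Gaussian vector $x$ with covariance matrix $\Omega$, see \cite{N}.
\begin{enumerate}
\item[(G1)] On polynomials in $x$ of bounded degree, the $L^p$-norms with $2\le p<\infty$ are equivalent, with constants independent of the dimension.
\item[(G2)] $\var F(x)\le E\langle\nabla F,\Omega\nabla F\rangle$.
\item[(G3)] Let $\Omega$ be invertible and let $\beta$ be a polynomial vector field of degree at most two. Then $\mathsf D\beta:=\langle\Omega^{-1}x,\beta\rangle-\operatorname{div}\beta$ satisfies $E[F\,\mathsf D\beta]=E\langle\nabla F,\beta\rangle$ and $E(\mathsf D\beta)^2\le3E\langle\beta,\Omega^{-1}\beta\rangle$.
\end{enumerate}

\section{Main Result}\label{s:main}
\subsection{Information in the Periodogram}
Let $\cP$ be the $\sigma$-field generated by the periodogram of the increments, that is, by $|\hat y(\lambda)|^2$ for all $\lambda$. Let $\cG\subset\cP$ be generated by its values at $\lambda_k:=2\pi k/n$, $0\le k<n$. The QWLE is $\cP$-measurable, whatever parameter set is used, and its Riemann sum version is $\cG$-measurable.

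Let $S$ be the score of $y$ with respect to $\log H$. The Fisher information about $H$ is $\mathcal I_n:=H^{-2}\var S$, and a $\sigma$-field $\cC$ retains the fraction
\[
\mathrm{eff}_n(\cC):=\var\big(E[S\mid\cC]\big)\big/\var S.
\]

\begin{theorem}\label{t:main}
Let $\mu=0$ and hold $\nu$ fixed. Assume $H\to0$, $nH\to\infty$ and $\sqrt nH\to\gamma\in[0,\infty]$. Then $\mathcal I_n\sim n/H$, and the following hold.
\begin{enumerate}[$(1)$]
\item If $\gamma=\infty$, then $\mathrm{eff}_n(\cG)\to1$ and $\mathrm{eff}_n(\cP)\to1$.
\item If $0<\gamma<\infty$, then $\limsup\mathrm{eff}_n(\cG)\le\limsup\mathrm{eff}_n(\cP)<1$.
\item If $\gamma=0$, then $\mathrm{eff}_n(\cG)\to1/2$ and $\mathrm{eff}_n(\cP)\to1$.
\end{enumerate}
\end{theorem}

The loss in (2) also occurs at fixed parameter values in the standard model of microstructure noise \cite{GJ}.

\begin{theorem}\label{t:noise}
Fix $\sigma,\tau>0$. Let the data be the increments of $\sigma B^{1/2}_{j/n}+\tau\varepsilon_j$, $0\le j\le n$, where the $\varepsilon_j$ are independent standard normal variables, independent of $B^{1/2}$. The fraction of the Fisher information about $\sigma$ retained by their periodogram at all frequencies has limit superior less than $1$.
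\end{theorem}

\subsection{Lower Bounds for Estimators}
\begin{corollary}\label{c:risk}
Let $\sigma_0>0$, $nH_n\to\infty$ and $\sqrt nH_n\to\gamma<\infty$. In the model \eqref{model}, put
\[
\mathcal R_n(\cC):=\inf_{\widehat H}\ \sup_{H\in[H_n,2H_n],\ \sigma\in[\sigma_0,2\sigma_0]}\ \frac nH\,E_{H,\sigma,\mu=0}\big[(\widehat H-H)^2\big],
\]
where $\widehat H$ ranges over all $\cC$-measurable estimators. If $\gamma>0$, then $\liminf\mathcal R_n(\cP)>1$. If $\gamma=0$, then $\liminf\mathcal R_n(\cG)\ge2$.
\end{corollary}

\begin{remark}[\textit{Nuisance Parameters}]
The lower bounds remain true if the supremum also runs over $\mu$. The efficient information of the full data is still asymptotic to $n/H$ when $\nu$ and $\mu$ are unknown. Indeed, the score for $\mu$ is linear in $y$, hence orthogonal to $S$. The score for $\log\nu$ has variance $2n$, and its covariance with the statistic $Q$ of Lemma~\ref{l:score} is $2EQ=O(m)$. By that lemma, its correlation with $S$ tends to zero.
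\end{remark}

\begin{remark}[\textit{Scope}]
We do not compute the size of the loss in (2). The positive statements concern Fisher information, and we do not construct estimators attaining it. Tapered and boundary-corrected periodograms are not $\cP$-measurable in general, so the lower bounds do not apply to them. Part (2) shows that some use of the data beyond $\cP$ is necessary.
\end{remark}

\section{Proofs of the Main Results}\label{s:proof}
\subsection{Preliminary Lemmas}
Let $\varphi$ be a filter, and take any $K$ with $\operatorname{supp}\varphi\subset(-K,K)$. Put
\[
L:=\lceil K/H\rceil,\qquad\cT:=\{L+1,\dots,n-2-L\},\qquad V_t:=\sum_s\varphi_{t-s}y_s,\qquad Q:=\frac12\sum_{t\in\cT}V_t^2.
\]
For a sequence $a$, let $a_t^\pm:=\frac12(a_t\pm a_{n-1-t})1_{\cT}(t)$. Then $Q=Q^++Q^-$ with $Q^\pm:=\frac12\|V^\pm\|^2$.

Write $w:=\Phi_*^2g_*$. We call $\varphi$ \emph{$\eta$-accurate} if
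\[
\frac1{4\pi}\int_{\mathbb R}(w-\ell_*)^2\le\eta^2,\qquad\varphi(0)>0,\qquad w\ge\ell_*/2\ \text{ on }[1/2,3].
\]
Such filters exist for every $\eta>0$: cut off $(\ell_*/g_*)^{1/2}$ smoothly near $0$ and $\infty$, and approximate the result by some $\Phi_*$ in the Schwartz topology. Finally, let $[F]_\cC:=\|F-E[F\mid\cC]\|_{L^2}$. This seminorm is at most the standard deviation of $F$.

\begin{lemma}\label{l:score}
We have $\var S\sim m$. For every filter, $EQ=O(m)$, $\var Q^\pm=\frac12\var Q+o(m)$, and
\[
\limsup\frac{\var Q}m\le\frac1{4\pi}\int_{\mathbb R}w^2,\qquad
\limsup\frac{\var(S-Q)}m\le\frac1{4\pi}\int_{\mathbb R}(w-\ell_*)^2.
\]
\end{lemma}

\begin{lemma}\label{l:off}
Let $\varphi$ be $\eta$-accurate.
\begin{enumerate}[$(1)$]
\item If $\gamma=\infty$, then $[Q]_\cG=o(\sqrt m)$.
\item If $\gamma=0$, then $[Q^+]_\cG=o(\sqrt m)$ and $[Q^-]_\cP=o(\sqrt m)$.
\item If $\gamma=0$ and $K$ is large enough, then $\limsup m^{-1}\var E[Q^-\mid\cG]\le\eta^2$.
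\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:crit}
Let $0<\gamma<\infty$. There are random variables $\Theta=\Theta_n$ and constants $c_0,C_0>0$, none depending on $\eta$ or $\varphi$, such that $E[\Theta\mid\cP]=0$, $E\Theta^2\le C_0^2m$, and $\liminf m^{-1}E[Q\Theta]\ge c_0$ for every $\eta$-accurate filter.
\end{lemma}

\subsection{Proof of Theorem~\ref{t:main}}
Lemma~\ref{l:score} gives $\mathcal I_n\sim n/H$. For an $\eta$-accurate filter, it also shows that $S-Q$ has standard deviation at most $(\eta+o(1))\sqrt m$. Since $1-\mathrm{eff}_n(\cC)=[S]_\cC^2/\var S$ and $\eta$ is arbitrary, Lemma~\ref{l:off} (1) and (2) give part (1) and the second claim of part (3).

For the first claim of part (3), write
\[
E[S\mid\cG]-Q^+=E[S-Q\mid\cG]+E[Q^-\mid\cG]+\big(E[Q^+\mid\cG]-Q^+\big).
\]
By Lemma~\ref{l:off}, the right side has standard deviation at most $(2\eta+o(1))\sqrt m$. By Lemma~\ref{l:score}, the standard deviation of $Q^+$ is within $(\eta+o(1))\sqrt m$ of $\sqrt{m/2}$. Now let $\eta\to0$.

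For part (2), take $\eta=c_0/(2C_0)$. Then $C_0\sqrt m\,[S]_\cP\ge E[S\Theta]\ge(c_0/2-o(1))m$. \qed

\subsection{Proof of Theorem~\ref{t:noise}}
Divide the data by $\tau$, and let the letter $H$ now denote the frequency scale $\sigma/(\tau\sqrt n)$. Then $\gamma=\sigma/\tau$ and $v=1+H^2|1-e^{i\lambda}|^{-2}$. Let $S$ be the score for $\log\sigma^2$, so that $\ell=1-1/v$. Lemma~\ref{l:spec} holds with $\alpha=2$, $v_*=1+x^{-2}$ and $\ell_*=(1+x^2)^{-1}$.

The decomposition \eqref{dec} and the proofs of Lemmas~\ref{l:score} and \ref{l:crit} use only Lemma~\ref{l:spec} with $\alpha\in[1,2]$, and the smoothness and positivity of $v_*,\ell_*$ away from $0$. The only change is that $\var S/m\to(4\pi)^{-1}\int\ell_*^2=1/8$. So the proof of Theorem~\ref{t:main} (2) applies. \qed

\subsection{Proof of Corollary~\ref{c:risk}}
We use the van Trees argument \cite{GL}. Restrict to $\sigma=\sigma_0n^H$, which keeps $\nu$ fixed and lies in $[\sigma_0,2\sigma_0]$ for large $n$. We may assume $\widehat H\in[H_n,2H_n]$. Give $H/H_n$ the density $30(x-1)^2(2-x)^2$ on $[1,2]$, and let $p$ be the resulting density of $H$. Integration by parts gives $\int E[(\widehat H-H)(S/H+p'/p)]\,p\,dH=1$, and here $S$ may be replaced by $E[S\mid\cC]$. By the Cauchy--Schwarz inequality,
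\[
1\le\mathcal R_n(\cC)\Big\{\int\frac Hn\,\mathcal I_n\,\mathrm{eff}_n(\cC)\,p\,dH+\frac C{nH_n}\Big\}.
\]
We have $H\mathcal I_n/n\to1$ uniformly on $[H_n,2H_n]$, since this holds along every sequence. Apply Theorem~\ref{t:main} for each fixed value of $H/H_n$, and then the reverse Fatou lemma. \qed

\section{Proof of Lemma~\ref{l:score}}\label{s:score}
Let $p_0,\dots,p_{n-1}$ be the orthonormal polynomials in $e^{i\lambda}$ for the weight $g$, and put $\kappa(\lambda):=\sum_j|p_j|^2=\|(e^{it\lambda})_{0\le t<n}\|_\Sigma^2$. Bessel's inequality gives
\begin{equation}\label{bessel}
\var S=\frac12\sum_{j,k}\Big|\iT\ell p_j\bar p_kg\Big|^2\le\frac12\iT\ell^2\kappa g.
\end{equation}
Take a real $\chi\in C_c^\infty$ equal to $1$ on $[0,1]$, and let $\chi_n(t):=\chi(t/n)$. Then $|\hat\chi_n(\lambda')|\le Cn(1+n|\lambda'|)^{-2}$. Applying \eqref{ext} to the first differences of $\chi_n(t)e^{it\lambda}/(e^{i\lambda}-1)$, we get
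\[
\kappa(\lambda)g(\lambda)\le\frac1{2\pi}\int_{-\pi}^\pi|\hat\chi_n(\lambda')|^2\frac{v(\lambda)}{v(\lambda+\lambda')}\,d\lambda'.
\]
By Lemma~\ref{l:spec}, the ratio is at most $C(1+|\lambda'/\lambda|)^2$. Thus $\kappa g\le Cn$ for $|\lambda|\ge1/n$. Since $m\to\infty$, we also get $\limsup n^{-1}(\kappa g)(Hx)\le\int\chi^2$ for each $x\ne0$.

For $|\lambda|<1/n$, use instead $\chi_n(t)(e^{it\lambda}-1)/(e^{i\lambda}-1)$. This is $n$ times a function of $t/n$ with fixed support and bounded $C^2$-norm. The same estimate gives $\kappa(\lambda)\le Cn^3/v(1/n)$. As $g(\lambda)\le Cn^{-2}v(1/n)$, again $\kappa g\le Cn$. Since $\int\chi^2$ can be arbitrarily close to $1$, \eqref{bessel} and dominated convergence give $\limsup\var S/m\le(4\pi)^{-1}\int\ell_*^2$.

On $\cT$, the sequence $V$ is stationary with spectral density $\Phi^2g$. By \eqref{poisson}, $EQ=O(m)$ and
\[
\frac{\cov(Q,S)}m=\frac{|\cT|}{2m}\iT\Phi^2g\ell\to\frac1{4\pi}\int w\ell_*,\qquad
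\frac{\var Q}m\le\frac n{2m}\iT(\Phi^2g)^2\to\frac1{4\pi}\int w^2.
\]
This proves both bounds displayed in the lemma. The inequality $\var S\ge2\cov(Q,S)-\var Q$, for $\eta$-accurate filters with $\eta\to0$, gives the matching lower bound on $\var S$.

Let $r$ be the autocovariance function of $V$ on $\cT$. By time reversibility, $V^+$ and $V^-$ are independent, and
\[
|\var Q^+-\var Q^-|=\frac12\Big|\sum_{s,t\in\cT}r(s-t)\,r(n-1-s-t)\Big|\le\Big(\sum_{|t|<n}|r(t)|\Big)^2.
\]
Given $\delta>0$, choose a filter $\psi$ with $\|\Psi_*-w\|_{L^2}\le\delta$. By Parseval's identity, $\sum_t(r(t)-H\psi_t)^2\le H(\delta^2+o(1))$. Hence $\sum_{|t|<n}|r(t)|\le C_\psi+(2\delta+o(1))\sqrt m$, and the difference of the variances is $o(m)$. \qed

\section{Proof of Lemma~\ref{l:off}}\label{s:off}
Put $W_t:=\sum_s\varphi_{t-s}d_s$. By \eqref{dec} and \eqref{dbound}, for every value of $\gamma$,
\begin{equation}\label{VW}
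V_t=\xi\varphi_t+\xi'\varphi_{t-n+1}+W_t,\qquad EW_t^2\le CH,\qquad V=W\ \text{ on }\cT.
\end{equation}
We use the following observation. Let $F$ be a quadratic form with $\var F=O(m)$. If $F$ differs from a $\cC$-measurable variable by $o_P(\sqrt m)$, then $[F]_\cC=o(\sqrt m)$. This follows by truncation, because $(F-EF)/\sqrt m$ is bounded in $L^4$ by (G1).

\subsection{Proof of (1)}
By the discrete Parseval identity and \eqref{VW},
\[
\frac1{2n}\sum_{k=0}^{n-1}\Phi(\lambda_k)^2|\hat y(\lambda_k)|^2
=Q+\frac12\sum_{t=-L-1}^{L}(V_t+V_{t+n})^2
=Q+\frac{(\xi+\xi')^2}{2H}\int\varphi^2+O_P(H^{-1/2}).
\]
The remainder is $o_P(\sqrt m)$ because $\gamma=\infty$. Let $Q_\delta$ be the statistic built from the filter $\sqrt\delta\,\varphi(\delta\,\cdot)$, which has the same $L^2$-norm as $\varphi$. Subtracting the two identities gives $[Q-Q_\delta]_\cG=o(\sqrt m)$. By Lemma~\ref{l:score},
\[
\limsup\frac{\var Q_\delta}m\le\frac\delta{4\pi}\int\Phi_*(x)^4(\delta x^2+2\pi|x|)^2\,dx.
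\]
Letting $\delta\to0$ proves the claim. \qed

\subsection{Proof of (2)}
Let $\gamma_n:=\sqrt nH\to0$. Define even sequences $A$ and $N$ by $\hat A=\Phi|\hat y|^2$ and $\hat N=\Phi|\hat d|^2$. The sequence $A$ is $\cP$-measurable, and \eqref{dec} gives
\begin{equation}\label{A}
\begin{split}
A_t={}&(\xi^2+\xi'^2)\varphi_t+\xi\xi'(\varphi_{t-n+1}+\varphi_{t+n-1})\\
&+\xi(W_t+W_{-t})+\xi'(W_{n-1-t}+W_{n-1+t})+N_t.
\end{split}
\end{equation}
For $L\le t\le n-1-L$, this reads $A_t=\xi W_t+\xi'W_{n-1-t}+N_t$. Therefore
\begin{equation}\label{Apm}
A^\pm=(\xi\pm\xi')W^\pm+N^\pm.
\end{equation}

We have $E\|W^\pm\|^2\le Cm$. By \eqref{dbound}, $E\|N\|^2\le Cn^2\iT\Phi^2\rho^4\le C\gamma_n^2m$. By (G2) and \eqref{dbound}, $\var F(d)\le CE\iT|\widehat{\nabla F}|^2\rho^2$, where the gradient may be extended arbitrarily outside $\{0,\dots,n-1\}$.

For fixed $b$, the gradients of $\langle b,W\rangle$ and $\langle b,N\rangle$ have the transforms $\Phi\hat b$ and $2\Phi\hat d\operatorname{Re}\hat b$. Now let $b$ have entries that are polynomials in $d$ of degree at most two. Since $\Phi^2\rho^2\le C$ and $\Phi^2\rho^4\le CH^2$, (G1) gives
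\[
E\iT|\Phi\hat b|^2\rho^2\le CE\|b\|^2,\qquad E\iT|\Phi\hat d\,\hat b|^2\rho^2\le C\gamma_n^2E\|b\|^2.
\]
The product rule, with $b=W^\pm$ and $b=N^\pm$, now yields
\[
\var\langle W^\pm,N^\pm\rangle\le C\gamma_n^2m,\qquad\var\|N^\pm\|^2\le C\gamma_n^4m.
\]
Similarly, $\var N_t\le Cn\iT\Phi^2\rho^4\le C\gamma_n^2H$. The cubic form $\langle W^\pm,N^\pm\rangle$ has mean zero. So \eqref{Apm} and \eqref{A} give
\begin{align*}
\|A^\pm\|^2-E\|N^\pm\|^2&=2(\xi\pm\xi')^2Q^\pm+o_P(\sqrt m),\\
A_0\pm2A_n-E[N_0\pm2N_n]&=\varphi(0)(\xi\pm\xi')^2+O_P(\sqrt H).
\end{align*}
The variables $1/(\xi\pm\xi')$ are tight, $Q^\pm=O_P(m)$, and $m\sqrt H=\gamma_n\sqrt m$. Hence the ratio of the left sides is $2Q^\pm/\varphi(0)+o_P(\sqrt m)$. This proves $[Q^\pm]_\cP=o(\sqrt m)$.

The periodization $A^\circ_t:=\sum_jA_{t+jn}$ is $\cG$-measurable. We have $A_0^\circ=A_0+2A_n$, and
\[
A_t^\circ=2A_t^++(A_{n-t}-A_{n-1-t}),\qquad t\in\cT.
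\]
Differencing multiplies $|\Phi|$ by at most $|\lambda|$ in the above bounds for $W$ and $N$. So the last term has norm $O_P(H\sqrt m)$ on $\cT$, and $\sum_{t\in\cT}(A_t^\circ)^2=4\|A^+\|^2+O_P(Hm)$. Since $Hm=\gamma_n^2\to0$, we also obtain $[Q^+]_\cG=o(\sqrt m)$. \qed

\subsection{Proof of (3)}
We approximate $Q^--EQ^-$ by the divergence of a vector field that only rotates the Fourier phases. We apply (G3) to $y$.

First, $Q^--EQ^-=\mathsf D\beta^0$, where $\beta^0:=\frac12\Sigma\nabla Q^-$ is the restriction of the sequence with transform $\frac12g\Phi\widehat{V^-}$. For a filter $\psi$ supported in $(-K,K)$, define $\beta$ by
\[
\hat\beta=\tfrac12|1-e^{i\lambda}|^2\,\Psi\,\widehat{V^-}.
\]
Then $\beta$ is supported in $\{0,\dots,n-1\}$, and $\beta_{n-1-t}=-\beta_t$. We have $E|\widehat{V^-}|^2\le n\sup(\Phi^2g)\le Cn$. By (G3) and \eqref{ext},
\[
\limsup\frac{E(\mathsf D\beta-\mathsf D\beta^0)^2}m\le C\int g_*\Big(\frac{\Psi_*}{v_*}-\Phi_*\Big)^2,
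\]
where $C$ does not depend on $\psi$ or $K$. We make the right side at most $\eta^2$ by letting $\Psi_*$ approximate $v_*\Phi_*$, cut off near $0$. This choice determines how large $K$ must be. It remains to prove that $E[\mathsf D\beta\mid\cG]=o(\sqrt m)$ in $L^2$.

Use the coordinates $\mathcal F_ka:=e^{i\lambda_k/2}\hat a(\lambda_k)$, $0\le k\le n/2$, on $\mathbb R^n$. By antisymmetry, $\mathcal F_k\beta$ is purely imaginary and $\mathcal F_0\beta=0$. Let $\Delta:=\hat y(0)$. Define a quadratic vector field $\mathcal V$ by
\[
\mathcal F_k\mathcal V:=(\mathcal F_k\beta)(\mathcal F_ky)\quad(0<k<n/2),\qquad\mathcal F_k\mathcal V:=0\quad(k=0,\ n/2).
\]
The derivatives of $\Delta$ and of every $|\mathcal F_ky|^2$ along $\mathcal V$ vanish. By (G3), $E[\mathsf D\mathcal V\mid\cG,\Delta]=0$.

Write $\mathcal V=\Delta\beta+R$. Then $\mathcal F_0R=0$ and $\mathcal F_kR=D_k\mathcal F_k\beta$, where $D_k:=\mathcal F_ky-\Delta$ for $0<k<n/2$ and $D_{n/2}:=-\Delta$. By \eqref{dec} and \eqref{dbound}, $E|D_k|^2\le Cn\rho(\lambda_k)^2$.

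Since $R$ sums to zero, $R_t=b_{t+1}-b_t$ for some $b_0,\dots,b_n$ with $b_n=b_0$ and $\sum_{t<n}b_t=0$. By \eqref{ext}, $\|R\|_\Sigma^2\le C\|b\|^2$. Parseval's identity and (G1) give
\[
E\|R\|_\Sigma^2\le\frac Cn\sum_{0<k\le n/2}\frac{E|\mathcal F_kR|^2}{\lambda_k^2}
\le Cn\sum_{0<k\le n/2}\lambda_k^2\Psi(\lambda_k)^2\rho(\lambda_k)^2\le C\gamma_n^2m.
\]
The derivative of $\Delta$ along $\beta$ is zero, so $\mathsf D\mathcal V=\Delta\,\mathsf D\beta+\mathsf DR$. It follows that $\Delta\,E[\mathsf D\beta\mid\cG,\Delta]=o_P(\sqrt m)$. Now $1/\Delta$ is tight because $\var\Delta=2n^{2H}\ge2$, and $\mathsf D\beta/\sqrt m$ is bounded in $L^4$. Hence $E[\mathsf D\beta\mid\cG,\Delta]=o(\sqrt m)$ in $L^2$, which suffices. \qed

\section{Proof of Lemma~\ref{l:crit}}\label{s:crit}
In this section $m\asymp1/H\asymp\sqrt n$, and constants may depend on $\gamma$. The filter appears only in Section~\ref{ss:last}.

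\subsection{Preliminary Lemma}
For a function $F$ of $\epsilon\in\{-1,1\}^{\cA}$, put $F_a:=\frac12(F|_{\epsilon_a=1}-F|_{\epsilon_a=-1})$ and $F_{ab}:=(F_a)_b$. Define
\[
\mathsf N(F):=\sup_{|x_a|,|x'_b|\le1}\Big|\sum_{a\ne b}x_ax'_bF_{ab}\Big|+\sum_{a\ne b}F_{ab}^2.
\]
The next lemma adapts the bound on the pseudo-likelihood score in \cite{C}.

\begin{lemma}\label{l:spin}
Let $\epsilon$ have a law proportional to $e^f$, and put $\Theta_0:=\sum_a(\epsilon_a-\tanh f_a)$. Then $E[F\Theta_0]=\sum_aE[F_a\cosh^{-2}f_a]$ for every $F$, and $E\Theta_0^2\le|\cA|+2E\,\mathsf N(f)$.
\end{lemma}
\begin{proof}
Given the other signs, $r_a:=\epsilon_a-\tanh f_a$ has mean $0$ and variance $\cosh^{-2}f_a$. This gives the identity and bounds the diagonal terms of $E\Theta_0^2$. For $a\ne b$, the function $f_b-\epsilon_af_{ab}$ does not depend on $\epsilon_a$, so
\[
E[r_ar_b]=E\big[r_a\{\tanh(f_b-\epsilon_af_{ab})-\tanh f_b\}\big].
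\]
Since $|r_a|\le2$ and $|\tanh''|\le1$, this is at most $-E[r_a\epsilon_a\cosh^{-2}(f_b)f_{ab}]+Ef_{ab}^2$. Sum over $a\ne b$.
\end{proof}

\subsection{Reflection of Roots}
Let $P(z):=\sum_ty_tz^t$. Almost surely, $P$ has degree $n-1$ and simple nonzero roots. For $a=e^{-s+i\theta}$ with $0<\theta<\pi$, put
\[
p_a(z):=\frac{(z-a)(z-\bar a)}{|a|}=e^sz^2-2z\cos\theta+e^{-s},\qquad h_a:=\frac{2(1+z)\sinh s}{p_a},\qquad M_a:=(1-z)h_a.
\]
Write $P=P_0\prod_ap_a$, where $a$ runs over the roots in the upper half-plane. To \emph{reflect} $a$ is to replace $s$ by $-s$ in its factor. This multiplies $P$ by $1+M_a$, which has modulus $1$ on the unit circle. So the periodogram does not change.

Consider the integers $k$ with $\theta_k:=2\pi k/(n-1)\in[H,2H]$. Their number is of order $m$. In the coordinate $z=\exp(i\theta_k+\zeta/(n-1))$, \emph{cell $k$} is the set $\{|\operatorname{Re}\zeta|\le2,\ |\operatorname{Im}\zeta|\le1\}$. Let $\cA$ be the set of roots that are the only root in their cell and satisfy $|\operatorname{Re}\zeta|\ge1/2$. These conditions are invariant under reflections. For $a\in\cA$, let $\epsilon_a:=\operatorname{sgn}s_a$.

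Let $\cC$ be generated by $\xi,\xi'$ and the class of $P$ modulo reflections of the roots in $\cA$. Then $\cP\subset\cC$. The passage from the coefficients of $P$ to its leading coefficient and its roots $z_j$ has Jacobian proportional to $|y_{n-1}|^{n-1}\prod_{j<l}|z_j-z_l|$. Hence, given $\cC$, the signs have a law proportional to $e^f$, with
\[
f=J-\tfrac12q(\mathbf x),\qquad\mathbf x:=(\xi,\xi',y).
\]
Here $q$ is the quadratic form of the inverse covariance matrix of $\mathbf x$, and $e^J$ is the Jacobian in the coordinates $P_0,(s_a,\theta_a)$. We need two properties of $J$.

First, let $R:=P/p_a$. As a function of $s_a$, the Jacobian is proportional to $|a|^{3-n}|R(a)|^2$. Indeed, the leading coefficient and its differential contribute $|a|^{-n}$, the factor $|a-\bar a|$ contributes $|a|$, and the area element contributes $|a|^2$. Reflecting $a\in\cA$ therefore multiplies $e^J$ by
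\begin{equation}\label{jac}
|a|^{2(n-3)}\frac{|R(1/\bar a)|^2}{|R(a)|^2}\asymp\frac{n^2|P(1/\bar a)|^2}{|P'(a)|^2}.
\end{equation}
Second, up to terms depending on a single sign, the part of $J$ that involves both $a$ and $b$ is $\sum_\pm\log\{\cosh(s_a-s_b)-\cos(\theta_a\pm\theta_b)\}$. For roots in cells $j\ne k$, this gives $|J_{ab}|\le C(j-k)^{-2}$. Thus
\begin{equation}\label{NJ}
\mathsf N(J)\le Cm.
\end{equation}

\subsection{Interaction of Two Reflections}
We prove that
\begin{equation}\label{Nq}
E\,\mathsf N(q)\le Cm.
\end{equation}
Write $q(\cdot,\cdot)$ for the bilinear form of $q$. For a real polynomial $b$ of degree at most $n-2$, let $\iota b$ be the vector made of two zeros followed by the coefficients of $(1-z)b$. Adding the coefficients of $b$ to $U_1,\dots,U_{n-1}$ adds $\iota b$ to $\mathbf x$. Since $u\asymp1$, it follows that
\begin{equation}\label{iota}
q(\iota b)\le C\iT|b|^2.
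\end{equation}
Define the Gaussian polynomial $\Xi$ of degree at most $n-2$ by $q(\mathbf x,\iota b)=\iT b\,\overline\Xi$ for all $b$. The left side has variance $q(\iota b)$, so $E|\Xi|^2\le Cn$ on the unit circle. Also $E|P|^2\le C(1+n\rho^2)\le Cn\rho^2$ there. Hence
\[
Y(\lambda):=\frac{|P(e^{i\lambda})|^2}{n\rho(\lambda)^2}+\frac{|\Xi(e^{i\lambda})|^2}n\quad\text{satisfies}\quad\sup_\lambda EY(\lambda)^2\le C.
\]
Whenever $Ph$ is a real polynomial of degree at most $n-2$, we have the pathwise bounds
\begin{equation}\label{qb}
q(\iota(Ph))\le Cn\iT Y|\rho h|^2,\qquad|q(\mathbf x,\iota(Ph))|\le n\iT Y|\rho h|.
\end{equation}

Put $\omega_k(\lambda):=(1+n||\lambda|-\theta_k|)^{-1}$. For $a\in\cA$ in cell $k$, on the unit circle,
\begin{equation}\label{omega}
|p_a|\asymp\frac\rho{n\omega_k},\qquad|M_a|\le|\rho h_a|\le C\omega_k,\qquad\sum_k\omega_k^2\le C\frac{H^2}{\rho^2}.
\end{equation}
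Direct integration gives
\begin{equation}\label{overlap}
n\iT\omega_j\omega_k\le C(1+|j-k|)^{-3/4},\qquad n\iT\omega_j^2\omega_k^2\le C(1+|j-k|)^{-2}.
\end{equation}
These majorants depend only on the cells, so the randomness of $\cA$ plays no role in the expectations below.

Let $G_a:=\iota(Ph_a)$ and $G_{ab}:=\iota(Ph_aM_b)$. Reflecting $a$ adds $G_a$ to $\mathbf x$, and reflecting both $a$ and $b$ adds $G_a+G_b+G_{ab}$. Therefore
\begin{equation}\label{mixed}
4\epsilon_a\epsilon_bq_{ab}=2q(G_a,G_b)+2q(\mathbf x,G_{ab})+2q(G_a+G_b,G_{ab})+q(G_{ab}).
\end{equation}

\emph{The sum of squares.} By \eqref{iota}, the Gram matrix $(q(G_a,G_b))$ is at most $C(\iT|P|^2h_a\bar h_b)$ in the positive semidefinite order. The Frobenius norm is monotone on positive semidefinite matrices. For roots in cells $j$ and $k$, both $|\iT|P|^2h_a\bar h_b|$ and $|q(\mathbf x,G_{ab})|$ are at most $Cn\iT Y\omega_j\omega_k$. By \eqref{overlap}, this has $L^2$-norm at most $C(1+|j-k|)^{-3/4}$. Similarly, $q(G_a)$ and $q(G_{ab})$ have majorants of $L^2$-norm at most $C$ and $C(j-k)^{-2}$. Using $q(G_a,G_{ab})^2\le q(G_a)q(G_{ab})$, we obtain $E\sum_{a\ne b}q_{ab}^2\le Cm$.

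\emph{The supremum.} For $|x_a|\le1$, put $h^x:=\sum_ax_ah_a$. Multiply \eqref{mixed} by $x_ax_b'$ and sum over $a\ne b$. We claim that each of the four resulting sums is bounded by
\begin{equation}\label{cut}
C\sup_x\,n\iT Y\big(|\rho h^x|^2+H^2/\rho^2\big).
\end{equation}
Each case follows from \eqref{qb} and \eqref{omega}. For the first sum, add and subtract the diagonal. For the second, use
\[
\sum_{a\ne b}x_ax'_bh_aM_b=(1-z)\Big(h^xh^{x'}-\sum_ax_ax'_ah_a^2\Big).
\]
For the third, use symmetry and, for $a$ in cell $k$,
\[
\Big|q\Big(G_a,\sum_{b\ne a}x'_bG_{ab}\Big)\Big|\le q(G_a)+q\Big(\sum_{b\ne a}x'_bG_{ab}\Big)\le Cn\iT Y\omega_k^2\big(1+|\rho h^{x'}|^2\big).
\]
The fourth is at most $Cn\iT Y(\sum_k\omega_k^2)^2$.

On $\{|\lambda|>4H\}$ we have $|\rho h^x|\le C\sum_k\omega_k\le CH/\rho$, and $n\iT H^2/\rho^2\le Cm$. On $\{|\lambda|\le4H\}$, write
\[
h_a=c_a(1+z)\Big(\frac1{z-a}-\frac1{z-\bar a}\Big),\qquad H|c_a|\le C/n.
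\]
If $|a|<1$, then $z/(z-a)$ is the projection onto nonpositive frequencies of the Poisson kernel at $a$. If $|a|>1$, then $a/(a-z)$ is the projection onto nonnegative frequencies of the Poisson kernel at $1/\bar a$. The same holds for $\bar a$, and all these kernels are at most $Cn\omega_k^2$. Both projections are bounded on $L^4$ by the theorem of M.~Riesz. Hence, uniformly in $x$,
\[
\int_{|\lambda|\le4H}|\rho h^x|^4\,d\lambda\le C\iT\Big(\sum_k\omega_k^2\Big)^4\le CH.
\]
Also $E\int_{|\lambda|\le4H}Y^2\,d\lambda\le CH$. By the Cauchy--Schwarz inequality, \eqref{cut} has expectation at most $Cm$. This proves \eqref{Nq}.

\subsection{Many Signs Remain Uncertain}
For a constant $T$, define the $\cC$-measurable event
\[
\cE:=\{-3T\le\xi\le-2T,\ \ T/2\le\xi'\le T\}.
\]
Its probability has a positive limit. We show that, for a suitable $T\ge1$ and some $c>0$,
\begin{equation}\label{free}
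E\Big[1_\cE\sum_{a\in\cA}\cosh^{-2}f_a\Big]\ge cm.
\end{equation}

\emph{The Jacobian.} Near cell $k$ we have $P=\xi+\xi'e^\zeta+D$, where $D:=\sum_td_tz^t$. By \eqref{dec}, uniformly in $k$ and $|\zeta|\le4$,
\[
E|D|^2\le CnH^2\le C,\qquad|\cov(D,\xi)|+|\cov(D,\xi')|\le CH\sqrt n\,\|u-1\|_{L^2}\to0.
\]
Gaussian conditioning and Cauchy's formula give $E[\sup_{|\zeta|\le3}|D|^2\mid\cE]\le C+o(1)$, with $C$ independent of $T$.

On $\cE$, the only zero of $\xi+\xi'e^\zeta$ in $\{|\zeta|\le3\}$ is the simple zero $\zeta_0=\log(-\xi/\xi')\in[\log2,\log6]$, and $\xi+\xi'e^{-\zeta_0}\le-T$. By Rouch\'e's theorem and Cauchy's estimate, there is an absolute constant $\delta>0$ with the following property. If $\cE$ occurs and $\sup_{|\zeta|\le3}|D|\le\delta T$, then cell $k$ contains a root $a\in\cA$ with $|P'(a)|\asymp nT$ and $|P(1/\bar a)|\asymp T$. For this root, \eqref{jac} gives $|J_a|\le C$. By Markov's inequality, we can fix $T$ so that, for each $k$, this happens with probability at least $\frac34\mathbb P(\cE)$.

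\emph{The Gaussian density.} We have $2|q_a|\le2|q(\mathbf x,G_a)|+q(G_a)$. Compare $a$ with the deterministic point $a_k:=e^{-1/n+i\theta_k}$. On the unit circle, $p_a=2z\{\cosh(s+i\lambda)-\cos\theta\}$, so $|p_a-p_{a_k}|\le C\rho/n$. By \eqref{omega},
\[
h_a=\frac{\sinh s}{\sinh(1/n)}\,h_{a_k}+O(\omega_k^2/\rho),\qquad
|q(\mathbf x,G_a)|\le C\Big|\iT Ph_{a_k}\overline\Xi\Big|+Cn\iT Y\omega_k^2.
\]
Let $\Pi$ be the projection onto the frequencies $0,\dots,n-2$. The first integral equals $q(\mathbf x,\beta)=\mathsf D\beta+\operatorname{div}\beta$ for the linear vector field $\beta:=\iota\Pi(Ph_{a_k})$, where $\mathsf D$ now refers to $\mathbf x$. By (G3) and \eqref{iota}, $E(\mathsf D\beta)^2\le C$. Summing the diagonal entries of this linear map gives
\[
\operatorname{div}\beta=(n-1)\iT M_{a_k}=(n-1)(e^{-2/n}-1)=O(1).
\]
Thus $|q_a|$ has a majorant that depends only on the cell and has bounded expectation. For a large constant $C_1$, this majorant exceeds $C_1$ with probability at most $\frac14\mathbb P(\cE)$.

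Consequently, for each $k$, with probability at least $\frac12\mathbb P(\cE)$ the event $\cE$ occurs and cell $k$ contains a root $a\in\cA$ with $|f_a|\le C+C_1$. Summing over $k$ proves \eqref{free}.

\subsection{Effect of a Reflection on $Q$}\label{ss:last}
A reflection leaves $\sum_{t\in\mathbb Z}V_t^2=\iT\Phi^2|P|^2$ unchanged. It therefore suffices to compute the change at the two edges $t\le L$ and $t\ge n-1-L$.

From $1/p_a=e^s\sum_{j\ge0}(e^sz)^j\sin((j+1)\theta)/\sin\theta$, the Taylor coefficients of $M_a$ at $0$ satisfy
\[
M_a[0]=2s+O(n^{-2}),\qquad M_a[j]=4s\cos(j\theta)+O\big((nm)^{-1}\big)\quad(1\le j\le2L).
\]
Reflecting $a$ adds $\sum_{j\ge0}M_a[j]V_{t-j}$ to $V_t$, and $V_t=0$ for $t\le-L$. With $\Lambda:=\sum_{t\le L}|V_t|$, the quantity $\frac12\sum_{t\le L}V_t^2$ thus changes by
\[
2s\Big|\sum_{t\le L}V_te^{it\theta}\Big|^2+O\Big(\frac{\Lambda^2}{nm}\Big).
\]
By \eqref{VW}, the sum inside the modulus differs from $\xi\Phi(\theta)$ by at most $\sum_{t\le L}|W_t|$, whose $L^2$-norm is $O(H^{-1/2})$. Also $E\Lambda^2=O(n)$. So the change is $2s\xi^2\Phi(\theta)^2$, up to an error whose supremum over $a\in\cA$ tends to zero in $L^1$.

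Time reversal replaces $(s,\xi)$ by $(-s,\xi')$, so the change at the other edge is $-2s\xi'^2\Phi(\theta)^2$, with an error of the same kind. Hence
\[
E\sup_{a\in\cA}\big|Q_a-|s_a|\Phi(\theta_a)^2(\xi^2-\xi'^2)\big|\to0.
\]
On $\cE$ we have $\xi^2-\xi'^2\ge3$. Moreover, $|s_a|\ge1/(2n)$, and $\Phi_*^2\ge\ell_*/(2g_*)$ on $[1/2,3]$. So for large $n$, $|s_a|\Phi(\theta_a)^2$ is bounded below by a positive constant that does not depend on the filter.

Apply Lemma~\ref{l:spin} conditionally on $\cC$, and put $\Theta:=1_\cE\Theta_0$. Then $E[\Theta\mid\cC]=0$, and $E\Theta^2\le Cm$ by \eqref{NJ} and \eqref{Nq}. Finally, by \eqref{free},
\[
E[Q\Theta]=E\Big[1_\cE\sum_{a\in\cA}Q_a\cosh^{-2}f_a\Big]\ge(c_0-o(1))m
\]
with $c_0>0$ independent of the filter. \qed

\begin{thebibliography}{99}
\bibitem{BF} A. Brouste and M. Fukasawa (2018). Local asymptotic normality property for fractional Gaussian noise under high-frequency observations. \emph{Ann. Statist.} 46, 2045--2061.
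\bibitem{C} S. Chatterjee (2007). Estimation in spin glasses: a first step. \emph{Ann. Statist.} 35, 1931--1946.
\bibitem{D} R. Dahlhaus (1988). Small sample effects in time series analysis: a new asymptotic theory and a new estimate. \emph{Ann. Statist.} 16, 808--841.
\bibitem{Ed} D. Edidin (2018). The geometry of ambiguity in one-dimensional phase retrieval. arXiv:1811.06963.
\bibitem{FT} M. Fukasawa and T. Takabatake (2019). Asymptotically efficient estimators for self-similar stationary Gaussian noises under high frequency observations. \emph{Bernoulli} 25, 1870--1900.
\bibitem{FTW} M. Fukasawa, T. Takabatake and R. Westphal (2022). Consistent estimation for fractional stochastic volatility model under high-frequency asymptotics. \emph{Math. Finance} 32, 1086--1132.
\bibitem{GJR} J. Gatheral, T. Jaisson and M. Rosenbaum (2018). Volatility is rough. \emph{Quant. Finance} 18, 933--949.
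\bibitem{GL} R. D. Gill and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
\bibitem{GJ} A. Gloter and J. Jacod (2001). Diffusions with measurement errors. I. Local asymptotic normality. \emph{ESAIM Probab. Stat.} 5, 225--242.
\bibitem{HES} K. Huang, Y. C. Eldar and N. D. Sidiropoulos (2016). Phase retrieval from 1D Fourier measurements: convexity, uniqueness, and algorithms. arXiv:1603.05215.
\bibitem{N} D. Nualart (2006). \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer.
\bibitem{SY} S. Subba Rao and J. Yang (2021). Reconciling the Gaussian and Whittle likelihood with an application to estimation in the frequency domain. \emph{Ann. Statist.} 49, 2774--2802.
\bibitem{Sy} A. M. Sykulski, S. C. Olhede, A. P. Guillaumin, J. M. Lilly and J. J. Early (2019). The debiased Whittle likelihood. \emph{Biometrika} 106, 251--266.
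\bibitem{T} T. Takabatake (2022). Quasi-likelihood analysis of fractional Brownian motion with constant drift under high-frequency observations. arXiv:2206.05126.
\end{thebibliography}
\end{document}
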